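# Distributed Multitask Reinforcement Learning with Optimally Sparse Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed solvers for multitask reinforcement learning keep a copy of a shared $d\times k$ basis at every node and use a graph Laplacian to make the copies agree. We ask what replaces the Laplacian when each of $n$ nodes transmits only its own $d$-dimensional policy, and how many links the replacement needs. It must be a positive semidefinite matrix whose kernel is exactly a prescribed $k$-dimensional subspace. We prove three results for condition number $(1+\epsilon)/(1-\epsilon)$. First, the worst-case number of links is $\Theta(\min\{n^2,nk/\epsilon^2\})$ for $n\ge2k$. Second, for tasks in general position, a convex programme and a deterministic rounding come within a constant factor of the sparsest network, at any fixed relative loss in $\epsilon$. Finally, Gaussian tasks have a *sharp threshold* as $k$ and $n/k$ grow. With $(1-\delta)nk$ links no such matrix exists, while $(1+\delta)nk$ links support one of condition number $1+o(1)$.

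## 1 Introduction

Multitask reinforcement learning (MTRL) saves data by letting related tasks share structure. A common model writes each policy as a combination of $k$ shared components. Fitting these components involves every task, so it is the step that requires communication when tasks live on different machines.

Two lines of work distribute problems of this kind. In the first, every node holds a copy of the shared basis. Tutunov, Kim and Bou-Ammar [1] derive such a problem from variational inference, express agreement through the graph Laplacian, and work in the dual. Good networks for this approach are well understood, since expanders have constant degree and constant condition number. However, each message carries $dk$ numbers although a policy has only $d$. Moreover, the strong convexity assumed in [1] fails at any node with fewer than $k$ tasks.

In the second line of work, every node holds only its own parameters, and these are jointly constrained to a subspace [3–5]. Messages are then short, but the network must support a mixing matrix adapted to the subspace. These works assume that it does, or search for weights numerically. To our knowledge, the number of links needed for a well-conditioned matrix has not been determined.

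In this paper, we determine that number. We first combine Kadison–Singer partitions with Ramanujan graphs to obtain networks of optimal worst-case size, with no assumption on the tasks. We then show that the sparsest network for a *given* set of tasks is captured by a convex programme, through a rounding procedure that preserves the kernel exactly and loses no logarithmic factor.

Applying the programme to random tasks gives our sharpest result. Counting parameters shows that about $nk$ links are needed merely to express the sharing constraint. We prove that asymptotically the same number gives almost perfect conditioning.

## 2 Background

**Variational MTRL.** In [1], task $i$ has policy parameters $\theta_i=\Theta_{\rm sh}\tilde\theta_i\in\mathbb R^d$. The basis $\Theta_{\rm sh}\in\mathbb R^{d\times k}$ is shared, and the coefficients $\tilde\theta_i\in\mathbb R^k$ are task-specific. An expectation-maximisation loop updates the variational parameters, the basis and the coefficients in turn. Only the basis update couples the tasks:

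$$\min_{\Theta_{\rm sh}}\ \sum_{i=1}^n f_i(\Theta_{\rm sh}\tilde\theta_i).\tag{1}$$

Here $f_i$ is, up to a constant, the average negative log-likelihood of the trajectories sampled for task $i$. We place one task on each node and assume that the coefficients span $\mathbb R^k$, with $k<n$.

**Laplacian consensus.** To distribute (1), one can copy $\Theta_{\rm sh}$ and require each entry, viewed across nodes, to lie in the kernel of the graph Laplacian. The local Hessian is then $\tilde\theta_i\tilde\theta_i^\top\otimes\nabla^2f_i$. It has rank at most $d$ in dimension $dk$, however well conditioned $f_i$ may be.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The condition number of a positive semidefinite matrix is the ratio of its largest and smallest nonzero eigenvalues. The letters $c,C$ denote positive absolute constants that may change between occurrences.

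## 3 Parameter Sharing as a Kernel Constraint

The copies can be eliminated. Define the *task subspace*

$$V=\{(\langle a,\tilde\theta_i\rangle)_{i=1}^n:\ a\in\mathbb R^k\}\subset\mathbb R^n .$$

Let the columns of $U\in\mathbb R^{n\times k}$ be an orthonormal basis of $V$, and denote the rows of $U$ by $u_i^\top$. Let $P=UU^\top$, and call $\ell_i=P_{ii}=\|u_i\|^2$ the leverage of task $i$. The leverages sum to $k$.

**Definition.** A *multitask Laplacian* is a symmetric positive semidefinite matrix $\mathcal L$ with kernel exactly $V$. The *links* of a symmetric matrix are the pairs $\{i,j\}$, $i\ne j$, at which it is nonzero.

When $k=1$ and all coefficients are equal, the Laplacian of any connected graph qualifies. More generally, when $V$ contains the constants, these are the positive semidefinite stress matrices of maximal rank from rigidity theory [6].

Stack the policies as the rows of $\boldsymbol\theta\in\mathbb R^{n\times d}$. They come from a common basis precisely when every column of $\boldsymbol\theta$ lies in $V$. Hence (1) is equivalent to

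$$\min_{\boldsymbol\theta}\ \sum_{i=1}^nf_i(\theta_i)\quad\text{s.t.}\quad\mathcal L\boldsymbol\theta=0.\tag{2}$$

Multiplying by $\mathcal L$ requires each node to broadcast only its own policy to its neighbours. Suppose $\gamma I\preceq\nabla^2f_i\preceq\Gamma I$ and $\mathcal L$ has condition number at most 3. Then a standard dual method solves (2) at a rate that depends only on $\Gamma/\gamma$ (Appendix A).

It is convenient to normalise $\mathcal L$. For $0<\epsilon<1$, call a symmetric matrix $W$ an *$\epsilon$-mixing matrix* if

$$WP=P\qquad\text{and}\qquad\|W-P\|\le\epsilon .$$

Up to scaling, the matrices $I-W$ are exactly the multitask Laplacians of condition number at most $(1+\epsilon)/(1-\epsilon)$. Our object of study is

$$m_\epsilon(V)=\text{the least number of links of an $\epsilon$-mixing matrix.}$$

We record two elementary facts. First, $W^2=P+(W-P)^2$, so

$$\ell_i\le\sum_jW_{ij}^2\le\ell_i+\epsilon^2\qquad\text{and}\qquad\|W\|_F^2\le k+n\epsilon^2.\tag{3}$$

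Second, suppose the tasks are in *general position*, meaning that any $k$ coefficient vectors are linearly independent. A nonzero vector of $V$ then has at most $k-1$ zero entries, so $V$ contains no coordinate vector. Each row of $\mathcal L$ is therefore a nontrivial linear dependence among the coefficients, and has at least $k+1$ nonzero entries. Thus every node has at least $k$ neighbours, and

$$m_\epsilon(V)\ge nk/2.\tag{4}$$

In this case each node can also recover $\Theta_{\rm sh}$ from its neighbours' policies once (2) is solved.

## 4 Sparse Multitask Laplacians

Two families of existing techniques bear on $m_\epsilon(V)$. The first is spectral sparsification. By the Cauchy–Binet formula,

$$\|(I-P)x\|^2=\sum_{|S|=k+1}\det[U_S,x_S]^2,$$

where the subscript selects rows. Each term involves $k+1$ nodes and vanishes on $V$. The theorem of Batson, Spielman and Srivastava [7] retains $O(n/\epsilon^2)$ reweighted terms. This preserves the kernel, but gives $O(nk^2/\epsilon^2)$ links.

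The second family approximates a matrix by keeping a few rescaled entries [8–10]. Applied to $P$, it needs about $nk/\epsilon^2$ entries, up to logarithmic factors or conditions on the rows. However, it gives only $WP\approx P$. The kernel of $I-W$ may then be trivial, in which case (2) forces every policy to zero. These guarantees also make no comparison with the sparsest approximation of the given matrix.

We show next that the smaller count is compatible with an exact kernel, and then that the optimum can be approximated instance by instance.

### 4.1 Expander-Based Multitask Laplacians

Our first construction divides the tasks into groups of size $O(k)$ whose coefficients cover every latent direction about equally well. Such groups exist by the solution of the Kadison–Singer problem [11]. Tasks of large leverage are first split into copies, as in constructions of weighted expanders [13].

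A bipartite Ramanujan graph of degree $\Delta$ [12] then arranges the groups into overlapping clusters. Each cluster fits a basis to its members' policies by least squares, and each node averages the predictions made for it. Combining local projections in this way is familiar from manifold learning [14].

Policies that already share a basis are reproduced exactly. Every error orthogonal to $V$ shrinks by a factor $O(1/\Delta)$, while each copy communicates with $O(k\Delta^2)$ others. This trade-off cannot be improved in the worst case.

**Theorem 1.** *The following hold.*

**Upper Bound:** *For every $V$ and $0<\epsilon<1$, there is an $\epsilon$-mixing matrix in which node $i$ has at most $C(k+n\ell_i)/\epsilon^2$ neighbours. In particular, $m_\epsilon(V)\le Cnk/\epsilon^2$.*

**Lower Bound:** *For every $n\ge2k$, there is a $V$ such that $m_\epsilon(V)\ge\frac1{512}\min\{n^2,nk/\epsilon^2\}$ for all $0<\epsilon\le1/2$.*

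For $\epsilon>1/2$, the matching lower bound is (4).

### 4.2 Design Methodology

Particular tasks may admit far sparser networks than the worst case suggests. To find them, we replace the presence of a link by a number $p_{ij}=p_{ji}\in[0,1]$. We tie these numbers to the weights through a perspective relaxation [15] of (3):

$$m^\ast_\epsilon(V)=\min_{M,p}\ \sum_{i<j}p_{ij}\quad\text{s.t.}\quad M\text{ is an $\epsilon$-mixing matrix},\qquad\sum_j\frac{M_{ij}^2}{p_{ij}}\le\ell_i+\epsilon^2\ \text{ for all }i.\tag{5}$$

Here $p_{ii}=1$. A pair with $p_{ij}=0$ must have $M_{ij}=0$ and contributes nothing to the sum. Problem (5) is convex.

One could round a solution by keeping each link independently with probability $p_{ij}$. This would destroy the kernel, and standard concentration bounds would cost a logarithm. Instead, we repeatedly reweight the links so that a fixed fraction of them vanish while all the equations $WU=U$ continue to hold.

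This strategy is due to Reis and Rothvoss [16], and Lau, Wang and Zhou [17] give a deterministic version that handles linear constraints. Their estimates assume a bound on the sum of the absolute values of the matrices being reweighted. Problem (5) controls only row variances. We obtain the required estimate by weighting the barrier potential of [7] by node degrees.

**Theorem 2.** *We have $m^\ast_\epsilon(V)\le m_\epsilon(V)$. Conversely, let $\delta,\eta\in(0,1]$ with $(1+\eta)\epsilon<1$. Any feasible pair for (5) of cost $N$ can be rounded to a $(1+\eta)\epsilon$-mixing matrix with at most*

$$(1+\delta)(nk+n+2)+C\delta^{-5}\eta^{-2}N$$

*links, all in the support of $p$. For tasks in general position, rounding an optimal pair therefore gives $O(\eta^{-2})\,m_\epsilon(V)$ links.*

The rounding is deterministic and takes a number of steps polynomial in $n$ and $1/\delta$. Each step uses standard linear algebra and one-dimensional convex minimisation, which we treat as exact.

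If only certain links are available, we set $p_{ij}=0$ on the others, and the theorem compares with the sparsest admissible subnetwork. When all links are available, Lemma 4 gives an explicit feasible pair of cost at most $4nk/\epsilon^2$. The total link count of Theorem 1 can thus be reached in polynomially many steps without solving (5).

## 5 Random Tasks & Results

We now draw the coefficients independently from $\mathcal N(0,\Sigma)$, for any $\Sigma\succ0$. With many tasks, each node has potential partners whose coefficients are unusually well aligned with its own, up to sign. A network that favours these pairs reproduces $V$ with smaller weights, and so passes less error.

To exploit this, we construct a feasible point of (5) from the odd part of a Riesz product. This way of approximating a linear projection is borrowed from the theory of $K$-convexity [18]. The resulting point costs only $o(nk)$, so the first term in Theorem 2 dominates.

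**Theorem 3.** *Let $k\to\infty$ and $t=n/k\to\infty$, with Gaussian coefficients as above.*

**Sharp Threshold:** *Almost surely, every multitask Laplacian has at least $k(n-k)-n$ links. For every fixed $0<\epsilon<1$,*

$$\frac{m_\epsilon(V)}{nk}\longrightarrow1\quad\text{in probability.}$$

**Accuracy Trade-off:** *If also $\ln t\le k^{1/8}$, then with probability tending to one,*

$$m_\epsilon(V)=\Theta\!\left(nk+\frac{nk}{\epsilon^2\ln t}\right)\qquad\text{for all }\ \min\{k,t\}^{-1/12}\le\epsilon\le\tfrac12 .$$

Average degree $2k$ is therefore the threshold both for expressing the constraint and for enforcing it with condition number $1+o(1)$. In the second regime, an average degree of $Ck$ gives a best error of order $1/\sqrt{\ln(n/k)}$. At a fixed degree, adding tasks improves the conditioning.

## 6 Conclusions & Future Work

We determined how many links are needed to enforce a shared basis when nodes exchange only policies. Relative to copying the basis, each broadcast is $k$ times shorter, and strong convexity is needed only in each task's own policy. If every link is charged separately, the total traffic per round has the same order as copying the basis over a constant-degree expander.

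Our results are theoretical, and we have not optimised the constants. The networks are designed with knowledge of all the coefficients, so they must be updated when the coefficients change. Maintaining them locally across expectation-maximisation iterations remains open.

## A Algorithmic Details

The following is the accelerated dual method of [2], with a multitask Laplacian in place of the graph Laplacian. We assume $\gamma I\preceq\nabla^2f_i\preceq\Gamma I$.

---

**Algorithm 1** Basis Update with Policy Messages

**Input:** $\mathcal L=I-W$ for a $\frac12$-mixing matrix $W$. Set $\kappa=3\Gamma/\gamma$ and $z^0=w^0=0$.

For $s=0,1,\dots$, each node $i$ performs:

**Step 1:** Compute $\theta_i^s=\arg\min_\theta\{f_i(\theta)-\langle w_i^s,\theta\rangle\}$ and broadcast it.

**Step 2:** Set $z_i^{s+1}=w_i^s-\frac{2\gamma}{3}\sum_j\mathcal L_{ij}\theta_j^s$.

**Step 3:** Set $w_i^{s+1}=z_i^{s+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(z_i^{s+1}-z_i^s)$.

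---

**Proposition.** *If $\boldsymbol\theta^\star$ solves (2), then $\|\boldsymbol\theta^s-\boldsymbol\theta^\star\|_F\le C\kappa^{3/2}e^{-s/(2\sqrt\kappa)}\|\boldsymbol\theta^0-\boldsymbol\theta^\star\|_F$.*

**Proof.** Let $F^\ast$ be the convex conjugate of $F(\boldsymbol\theta)=\sum_if_i(\theta_i)$. On matrices with columns in $V^\perp$, the function $\lambda\mapsto F^\ast(\mathcal L^{1/2}\lambda)$ is $\frac3{2\gamma}$-smooth and $\frac1{2\Gamma}$-strongly convex. Algorithm 1 is Nesterov's method for this function, written in the variable $z=\mathcal L^{1/2}\lambda$. The standard guarantee [19] gives

$$\|\lambda^s-\lambda^\star\|_F^2\le(1+\kappa)(1-\kappa^{-1/2})^s\|\lambda^\star\|_F^2 .$$

The same bound holds for $z$ with an extra factor of 3. The optimality conditions give $z^\star=\nabla F(\boldsymbol\theta^\star)$. Hence $\|z^\star\|_F\le\Gamma\|\boldsymbol\theta^0-\boldsymbol\theta^\star\|_F$ and, for $s\ge1$,

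$$\gamma\|\boldsymbol\theta^s-\boldsymbol\theta^\star\|_F\le\|w^s-z^\star\|_F\le2\|z^s-z^\star\|_F+\|z^{s-1}-z^\star\|_F .$$

Combining these bounds proves the claim. ∎

## B Theoretical Guarantees

We first treat the worst case, then the rounding procedure, and finally random tasks.

### B.1 Worst-Case Analysis

We use two theorems of Marcus, Spielman and Srivastava.

**Fact 1** ([11, Corollary 1.5]). If $\sum_jv_jv_j^\top=I$ and $\|v_j\|^2\le\beta$ for all $j$, then the vectors can be split into two parts, each satisfying $\|\sum v_jv_j^\top\|\le(2^{-1/2}+\sqrt\beta)^2$.

**Fact 2** ([12]). For all integers $g\ge1$ and $\Delta\ge3$, there is a nonnegative integer $g\times g$ matrix $G$, with all row and column sums equal to $\Delta$, such that $\|Gz\|\le2\sqrt\Delta\|z\|$ whenever the entries of $z$ sum to zero.

#### B.1.1 Balanced Groups

The following is a standard iteration of Fact 1.

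**Lemma 1.** *Let $\Omega=\sum_jv_jv_j^\top\succ0$, with $v_j^\top\Omega^{-1}v_j\le\beta$ for all $j$. If $g$ is a power of two and $g\beta\le36^{-2}$, then there is a partition $I_1,\dots,I_g$ of the indices such that*

$$\frac1{2g}\Omega\preceq\sum_{j\in I_b}v_jv_j^\top\preceq\frac2g\Omega\qquad\text{for all }b .$$

**Proof.** When $\beta\le1$, the bound in Fact 1 is at most $\frac12(1+5\sqrt\beta)$. The two parts sum to $I$, so each also dominates $\frac12(1-5\sqrt\beta)I$.

Put $\eta_l=5\sqrt{2^{l+1}\beta}$ for $0\le l<\log_2g$. Then $\sum_l\eta_l\le18\sqrt{g\beta}\le\frac12$. All partial products of the $1-\eta_l$, and of the $1+\eta_l$, therefore lie in $[\frac12,2]$.

We halve every group repeatedly. Suppose that after $l$ halvings a group has matrix $\Omega'\succeq2^{-l-1}\Omega$. Its vectors $\Omega'^{-1/2}v_j$ have squared norm at most $2^{l+1}\beta$. By Fact 1, it splits into two parts whose matrices lie between $\frac12(1-\eta_l)\Omega'$ and $\frac12(1+\eta_l)\Omega'$. The bounds on the products continue the induction and give the claim. ∎

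#### B.1.2 Proof of Theorem 1

**Upper bound.** If $n<6480k$, take $W=P$. Otherwise, let $g$ be the largest power of two not exceeding $n/(6480k)$.

*Copies.* Replace task $i$ by $c_i=\lfloor n\ell_i/k\rfloor+1$ copies, each carrying the vector $u_i/\sqrt{c_i}$. There are at most $2n$ copies. Add zero vectors to obtain exactly $4n$ vectors $u'_j$, forming the rows of a matrix $U'$. They satisfy $\|u'_j\|^2\le k/n$. Moreover $U'=JU$, where $J$ is the isometry sending $e_i$ to $c_i^{-1/2}$ times the indicator vector of its copies.

*Groups.* Put $v_j=(u'_j,(2n)^{-1/2})\in\mathbb R^{k+1}$. The last coordinate will control the group sizes. We have

$$\Omega=\sum_jv_jv_j^\top=\begin{pmatrix}I&\xi\\ \xi^\top&2\end{pmatrix},\qquad\xi=(2n)^{-1/2}\sum_ju'_j .$$

Since $\|U'\|=1$ and at most $2n$ of its rows are nonzero, $\|\xi\|\le1$. Hence $\Omega\succeq I/3$ and $v_j^\top\Omega^{-1}v_j\le5k/n$, so Lemma 1 applies. Reading off the two diagonal blocks gives

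$$\frac1{2g}I\preceq A_b:=\sum_{j\in I_b}u'_ju_j'^\top\preceq\frac2gI,\qquad|I_b|\le\frac{8n}g\le Ck .$$

*Clusters.* Take $G$ from Fact 2 with $\Delta=\lceil16/\epsilon\rceil$, and put $K_a=\sum_bG_{ab}A_b\succeq\frac\Delta{2g}I$. For $x\in\mathbb R^{4n}$, define

$$z_b=\sum_{j\in I_b}x_ju'_j,\qquad w_a=\sum_bG_{ab}z_b,\qquad(W'x)_j=\frac1\Delta\sum_aG_{ab}\,u_j'^\top K_a^{-1}w_a\quad(j\in I_b).$$

The matrix $W'$ is symmetric, with quadratic form $\frac1\Delta\sum_aw_a^\top K_a^{-1}w_a$.

If $x=U'y$, then $w_a=K_ay$, so $W'x=x$. If $U'^\top x=0$, then $\sum_bz_b=0$. Applying Fact 2 to each of the $k$ coordinates gives

$$0\le x^\top W'x\le\frac{2g}{\Delta^2}\cdot4\Delta\sum_b\|z_b\|^2\le\frac{8g}{\Delta}\cdot\frac2g\|x\|^2\le\epsilon\|x\|^2 .$$

Thus $\|W'-U'U'^\top\|\le\epsilon$. Each row of $W'$ meets at most $\Delta^2$ groups.

*Merging.* Set $W=J^\top W'J$. Then $WU=U$ and $W-P=J^\top(W'-U'U'^\top)J$, so $W$ is an $\epsilon$-mixing matrix. Node $i$ has at most $c_i\Delta^2\cdot Ck\le C(k+n\ell_i)/\epsilon^2$ neighbours.

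**Lower bound.** The Hartley matrix, with entries $k^{-1/2}(\cos\frac{2\pi ab}k+\sin\frac{2\pi ab}k)$, is orthogonal and has entries of magnitude at most $\sqrt{2/k}$. Let $r=\lfloor n/(2k)\rfloor\ge n/(4k)$. Form one family of tasks by using each standard basis vector $r$ times as a coefficient. Form a second family by using each Hartley column $r$ times. Give any remaining tasks coefficient zero. Then $P_{ij}=\langle\tilde\theta_i,\tilde\theta_j\rangle/(2r)$.

Negating the second family produces another rank-$k$ projection $P'$. Each family has second-moment sum $rI$, so $PP'=0$. The matrix $P-P'$ vanishes except between the two families, where its entries have magnitude at most $\sqrt{2/k}/r$.

Let $W$ be an $\epsilon$-mixing matrix with $m$ links. Then

$$\operatorname{tr}W(P-P')=k-\operatorname{tr}(W-P)P'\ge(1-\epsilon)k .$$

Only the $2m$ nonzero off-diagonal entries of $W$ contribute to this trace. By Cauchy–Schwarz and (3),

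$$(1-\epsilon)^2k^2\le(k+n\epsilon^2)\cdot2m\cdot\frac2{kr^2}.$$

For $\epsilon\le\frac12$ this gives $m\ge\dfrac{kn^2}{256(k+n\epsilon^2)}$, which implies the claim. ∎

### B.2 Analysis of the Rounding Procedure

For a pair $e=\{i,j\}$ of distinct nodes, write $E_e=e_ie_j^\top+e_je_i^\top$.

#### B.2.1 Partial Colouring Under Linear Constraints

**Lemma 2.** *Let $F$ be a set of $m$ pairs, with weights satisfying $\sum_{e\ni i}b_e^2\le\sigma^2$ at every node $i$. Let $\mathcal H\subset\mathbb R^F$ be a subspace of dimension at least $\alpha m+1$, where $0<\alpha\le1$. Then there is $y\in\mathcal H\cap[-1,1]^F$, with at least $\alpha m/8$ coordinates equal to $-1$, such that*

$$\|B(y)\|\le80\sigma/\alpha,\qquad\text{where }B(y)=\sum_ey_eb_eE_e .$$

**Proof.** By scaling the weights, we may assume $\sigma=\alpha/16$. Discard the nodes that meet no pair of $F$. Let $D$ be the diagonal matrix of degrees in $F$, divided by $2m$. Then $\operatorname{tr}D=1$ and $D\succeq I/(2m)$.

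*The potential.* For symmetric $B$, define

$$\Phi(B)=\min_{u>\lambda_{\max}(B)}\left\{u+\operatorname{tr}D(uI-B)^{-1}\right\}.$$

We have $\Phi(0)=2$ and $\Phi(B)\ge\lambda_{\max}(B)$. At the minimising $u$, put $R=(uI-B)^{-1}$ and $Z=RDR$. Stationarity in $u$ gives $\operatorname{tr}Z=1$. It follows that $\|R\|\le\sqrt{2m}$ and, by Cauchy–Schwarz, that $\operatorname{tr}DR\le1$.

If $Y$ is symmetric and $\|R\|\|Y\|\le\frac12$, then

$$\Phi(B+Y)\le\Phi(B)+\operatorname{tr}(ZY)+2\operatorname{tr}(ZYRY).\tag{6}$$

To see this, keep $u$ fixed and apply $(I-K)^{-1}\preceq I+K+2K^2$, valid for $\|K\|\le\frac12$, to $K=R^{1/2}YR^{1/2}$.

*Choosing a direction.* Start from $y=0$. Call a pair *frozen* if $|y_e|=1$, and suppose that fewer than $\alpha m/4$ pairs are frozen. Let $R^\pm,Z^\pm$ be the matrices associated with $\pm B(y)$.

Call a pair *blocked* if it contains a node $i$ with $R^+_{ii}+R^-_{ii}>16/\alpha$. Since $\sum_i\deg(i)(R^+_{ii}+R^-_{ii})\le4m$, at most $\alpha m/4$ pairs are blocked. Let $\mathcal H'$ consist of the vectors of $\mathcal H$ that are orthogonal to $y$ and vanish on all frozen or blocked pairs. Then $\dim\mathcal H'\ge\alpha m/2$.

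Consider the positive semidefinite quadratic form

$$Q(h)=\sum_\pm\operatorname{tr}\big(Z^\pm B(h)R^\pm B(h)\big).$$

For an unblocked pair $e=\{i,j\}$ and either sign, positive semidefiniteness of $Z$ and $R$ gives

$$\operatorname{tr}(ZE_eRE_e)=Z_{ii}R_{jj}+Z_{jj}R_{ii}+2Z_{ij}R_{ij}\le2(Z_{ii}R_{jj}+Z_{jj}R_{ii})\le\frac{32}\alpha(Z_{ii}+Z_{jj}).$$

Multiply by $b_e^2$, sum over unblocked pairs and both signs, and use $\operatorname{tr}Z^\pm=1$. The trace of $Q$ on the unblocked coordinates is thus at most $64\sigma^2/\alpha$. Hence some unit vector $h\in\mathcal H'$ satisfies

$$Q(h)\le\frac{128\sigma^2}{\alpha^2m}=\frac1{2m}.$$

Choose its sign so that $\operatorname{tr}\big((Z^+-Z^-)B(h)\big)\le0$.

*The walk.* Replace $y$ by $y+sh$, with the largest $s\le(8m)^{-1/2}$ that keeps $y$ in the cube. Since $\|B(h)\|\le\sqrt2\sigma\le1$, inequality (6) applies to both signs. The sum $\Phi(B(y))+\Phi(-B(y))$ increases by at most $s^2/m$, while $\|y\|^2$ increases by exactly $s^2$.

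Each step either has full length or freezes a pair, and $\|y\|^2\le m$ throughout. After at most $8m^2+m$ steps, at least $\alpha m/4$ pairs are therefore frozen. At that point $\Phi(B(y))+\Phi(-B(y))\le5$.

Both terms are nonnegative because $B(y)$ has trace zero. Hence $\|B(y)\|\le5=80\sigma/\alpha$. Replacing $y$ by $-y$ if necessary makes at least half of the frozen coordinates equal to $-1$. ∎

#### B.2.2 Reducing the Support

**Lemma 3.** *Suppose a set of pairs carries numbers $a_e\in\mathbb R$ and $p_e>0$, with $\sum_ep_e\le N$ and $\sum_{e\ni i}p_ea_e^2\le\sigma^2$ for all $i$. Fix $q$ linear forms, $\delta\in(0,1]$ and $m_0\ge(1+\delta)(q+n+2)$. Then there is $x\ge0$, with at most $m_0$ nonzero entries, on which the $q$ forms take the same values as on $p$, and such that*

$$\Big\|\sum_e(x_e-p_e)a_eE_e\Big\|\le C\delta^{-5/2}\sigma\sqrt{N/m_0}.$$

**Proof.** Start from $x=p$. We preserve $q+n+1$ linear forms: the given ones, the total $\sum_ex_e$, and the $n$ row sums $\sum_{e\ni i}x_ea_e^2$.

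Suppose $x$ has $m>m_0$ nonzero entries, and let $F=\{e:0<x_e\le4N/(\delta m)\}$. Since $\sum_ex_e\le N$, we have $|F|\ge(1-\delta/4)m$. Let $\mathcal H$ be the space of $y\in\mathbb R^F$ for which all the preserved forms vanish on $(x_ey_e)_{e\in F}$. As $q+n+2\le m/(1+\delta)\le(1-\delta/2)m$,

$$\dim\mathcal H\ge|F|-(q+n+1)\ge\delta m/4+1 .$$

The weights $b_e=x_ea_e$ satisfy $\sum_{e\in F,\,e\ni i}b_e^2\le4N\sigma^2/(\delta m)$. Apply Lemma 2 with $\alpha=\delta/4$, and replace $x_e$ by $x_e(1+y_e)$ for $e\in F$.

This preserves the forms and nonnegativity. It removes at least $\delta|F|/32\ge\delta m/64$ entries from the support. It changes $\sum_ex_ea_eE_e$ by at most $640\,\delta^{-3/2}\sigma\sqrt{N/m}$ in norm.

Repeat until the support has size at most $m_0$. Counting the rounds backwards from the last, the $j$th starts with support at least $m_0(1-\delta/64)^{-j}$, for $j=0,1,\dots$. Since $\sum_j(1-\delta/64)^{j/2}\le128/\delta$, the changes sum to the stated bound. ∎

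#### B.2.3 Proof of Theorem 2

By (3), any $\epsilon$-mixing matrix together with the indicator of its links is feasible for (5). Hence $m^\ast_\epsilon\le m_\epsilon$.

Now let $(M,p)$ be feasible with cost $N$. Subtracting the lower bound in (3) from the constraint in (5) gives

$$\sum_jM_{ij}^2\Big(\frac1{p_{ij}}-1\Big)\le\epsilon^2\qquad\text{for all }i .$$

At most $2N$ pairs have $p_e\ge\frac12$. We leave their entries, and the diagonal, unchanged. On the pairs with $0<p_e<\frac12$, put $a_e=M_e/p_e$. There $1/p_e\le2(1/p_e-1)$, so $\sum_{e\ni i}p_ea_e^2\le2\epsilon^2$.

Apply Lemma 3 to these pairs, taking as linear forms the $nk$ entries of $(\sum_ex_ea_eE_e)U$. Choose

$$m_0=(1+\delta)(nk+n+2)+C\delta^{-5}\eta^{-2}N,$$

with $C$ large enough that the error in Lemma 3 is at most $\eta\epsilon$. The matrix

$$W=M+\sum_e(x_e-p_e)a_eE_e$$

satisfies $WU=U$ and $\|W-P\|\le(1+\eta)\epsilon$. Its entry at a rounded pair is $x_ea_e$, so it has at most $m_0+2N$ links. The last assertion of the theorem follows by taking $\delta=1$ and using (4). ∎

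#### B.2.4 Constructing Feasible Points

For a symmetric matrix $M$, write $r_i(M)=\sum_{j\ne i}|M_{ij}|$. The next lemma shows that an approximation to $P$ in a fourth-moment sense is enough to bound (5).

**Lemma 4.** *If $M$ is symmetric and $\operatorname{tr}(M-P)^4\le k\zeta^2$ with $0\le\zeta\le\epsilon^2$, then*

$$m^\ast_\epsilon(V)\le\epsilon^{-2}\Big(4\sum_ir_i(M)^2+24nk\zeta\Big).$$

*In particular, taking $M=P$ gives $m^\ast_\epsilon(V)\le4nk/\epsilon^2$.*

**Proof.** Let $Y=M-P$. Write $(I-P)Y(I-P)=Y_0+Y_1$, where $Y_1$ is the spectral part with eigenvalues of magnitude above $\epsilon/2$. Then $M'=P+Y_0$ is an $\epsilon/2$-mixing matrix, and

$$M-M'=PY+(I-P)YP+Y_1 .$$

The three terms are orthogonal in the Frobenius inner product. Each of the first two has squared norm at most $\operatorname{tr}PY^2\le(k\operatorname{tr}Y^4)^{1/2}\le k\zeta$. The third has squared norm at most $4\epsilon^{-2}\operatorname{tr}Y^4\le4k\zeta$. Writing $r'_i=r_i(M')$, Cauchy–Schwarz gives

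$$\sum_ir_i'^2\le2\sum_ir_i(M)^2+2n\|M-M'\|_F^2\le2\sum_ir_i(M)^2+12nk\zeta .$$

For $i\ne j$, set $p_{ij}=\min\{1,\,2|M'_{ij}|(r'_i+r'_j)/\epsilon^2\}$. In row $i$, the pairs with $p_{ij}<1$ contribute at most $\epsilon^2/2$ to $\sum_jM_{ij}'^2/p_{ij}$. By (3), the remaining entries contribute at most $\ell_i+\epsilon^2/4$. Thus $(M',p)$ is feasible, with cost at most $2\epsilon^{-2}\sum_ir_i'^2$.

For $M=P$, take $\zeta=0$ and use $\sum_ir_i(P)^2\le n\|P\|_F^2=nk$. ∎

### B.3 Proof of Theorem 3

An invertible change of latent coordinates leaves $V$ unchanged. We may therefore take the coefficients to be independent $x_i\sim\mathcal N(0,I_k)$, forming the rows of a matrix $X$. The subspace $V$ is then uniformly distributed. Below, "with high probability" means with probability tending to one.

We use two standard estimates.

- The singular values of an $n\times k$ standard Gaussian matrix, $n\ge k$, lie within $\sqrt k+a$ of $\sqrt n$ with probability at least $1-2e^{-a^2/2}$ [20].
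- A uniform unit vector $\omega\in\mathbb R^{N}$ satisfies $\Pr(|\omega_1|\ge a)\le2e^{-Na^2/2}$ [21].

Taking $a=\sqrt k$ in the first gives, with high probability,

$$\|X^\top X/n-I\|\le Ct^{-1/2}.\tag{7}$$

#### B.3.1 A Feasible Point from Riesz Products

Put $\Lambda=\min\{\frac1{12}\ln t,\,k^{1/4}\}$, which tends to infinity, and let $\rho=\sqrt{\Lambda/k}$. For $x,y\in\mathbb R^k$, define

$$\Pi_\pm(x,y)=\prod_{a=1}^k\big(1\pm\rho\,x(a)y(a)\big).$$

Writing $x^S=\prod_{a\in S}x(a)$ and expanding,

$$\frac{\Pi_+(x,y)-\Pi_-(x,y)}{2\rho}=\langle x,y\rangle+h(x,y),\qquad h(x,y)=\sum_{|S|\ge3,\ |S|\text{ odd}}\rho^{|S|-1}x^Sy^S .$$

Let $M$ have zero diagonal and off-diagonal entries $M_{ij}=(\langle x_i,x_j\rangle+h(x_i,x_j))/n$. We bound the two quantities in Lemma 4. For independent standard Gaussian $x,y$, independence of the coordinates gives

$$\mathbb E\Pi_\pm=1,\qquad\mathbb E\Pi_\pm^2=(1+\rho^2)^k\le e^\Lambda,\qquad\mathbb E\Pi_\pm^4=(1+3\rho^2)^{2k}\le e^{6\Lambda}\le t^{1/2}.$$

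*Row sums.* Fix a sign and let $s_i^\pm=\frac1n\sum_{j\ne i}|\Pi_\pm(x_i,x_j)|$. Then $\mathbb Es_i^\pm\ge1-1/n$.

For independent standard normal scalars $g_0,g_1,g_2$, put $\xi=(1+\rho g_0g_1)(1+\rho g_0g_2)$. It has mean one and $\mathbb E(\xi-1)^4\le C\rho^4$. The pointwise inequality $|\xi|\le\xi+2(\xi-1)^4$ gives $\mathbb E|\xi|\le1+C\rho^4$. Expanding the square, we obtain

$$\mathbb E(s_i^\pm)^2\le(\mathbb E|\xi|)^k+\frac{e^\Lambda}n\le e^{C\Lambda^2/k}+\frac{e^\Lambda}n=1+o(1).$$

Hence $\mathbb E(s_i^\pm-1)^2=o(1)$. By Markov's inequality, $\sum_i(s_i^\pm)^2\le2n$ with high probability. Since $r_i(M)\le(s_i^++s_i^-)/(2\rho)$, it follows that

$$\sum_ir_i(M)^2\le2n/\rho^2=2nk/\Lambda.\tag{8}$$

*Fourth moment.* Let $T$ have zero diagonal and off-diagonal entries $h(x_i,x_j)/n$. Then

$$M-P=T+(XX^\top/n-P)-\operatorname{diag}(\|x_i\|^2/n).\tag{9}$$

Expand $n^4\operatorname{tr}T^4$ over closed walks of length four with distinct consecutive indices. The monomials $x^S$ are orthonormal, so a walk through four distinct indices has expectation

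$$\sum_{|S|\ge3,\ |S|\text{ odd}}\rho^{4(|S|-1)}\le\rho^{-4}\sum_{j\ge3}\frac{(k\rho^4)^j}{j!}\le k^3\rho^8=\frac{\Lambda^4}k\le1 .$$

Here we used $k\rho^4=\Lambda^2/k\le1$. There are at most $2n^3$ other walks. By Hölder's inequality, each has expectation at most

$$\mathbb Eh^4\le C\big(\rho^{-4}\,\mathbb E\Pi_+^4+\mathbb E\langle x,y\rangle^4\big)\le Ck^2t^{1/2}.$$

Thus $\mathbb E\operatorname{tr}T^4\le1+Ckt^{-1/2}$.

The second term of (9) has rank at most $k$ and norm $\|X^\top X/n-I\|$. On the event (7), the trace of its fourth power is at most $Ckt^{-2}$. For the third term, the expected trace of the fourth power is $n^{-3}\mathbb E\|x_1\|^8\le Ckt^{-3}$.

The triangle inequality for the Schatten 4-norm and Markov's inequality now give, with high probability,

$$\operatorname{tr}(M-P)^4\le k\zeta^2,\qquad\text{where }\zeta=k^{-1/4}+t^{-1/5}\le2/\Lambda.\tag{10}$$

*Rounding.* By (8), (10) and Lemma 4, we have $m^\ast_\epsilon(V)\le56nk/(\epsilon^2\Lambda)$ whenever $\epsilon^2\ge\zeta$. Apply Theorem 2 at accuracy $\epsilon/2$ with $\eta=1$. With high probability, simultaneously for all $\delta\in(0,1]$ and $2\sqrt\zeta\le\epsilon<1$,

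$$m_\epsilon(V)\le(1+\delta)(nk+n+2)+\frac{C\delta^{-5}\,nk}{\epsilon^2\Lambda}.\tag{11}$$

#### B.3.2 The Sharp Threshold

Fix a set of $m$ pairs. The symmetric matrices of rank $n-k$ whose links lie in this set form a semialgebraic set of dimension at most $m+n$. Taking kernels is a semialgebraic map, so it cannot increase dimension. The Grassmannian of $k$-dimensional subspaces has dimension $k(n-k)$. If $m+n<k(n-k)$, these kernels therefore form a null set.

There are finitely many sets of pairs. Almost surely, then, every multitask Laplacian has at least

$$k(n-k)-n=nk\,(1-1/t-1/k)\tag{12}$$

links.

For fixed $\epsilon$ and $\delta$, the right-hand side of (11) is $(1+\delta+o(1))nk$. Since $\delta$ is arbitrary, $m_\epsilon(V)/(nk)\to1$ in probability.

#### B.3.3 The Accuracy Trade-off

Assume $\ln t\le k^{1/8}$, so that $\Lambda=\frac1{12}\ln t$. For large $k$ and $t$, every $\epsilon$ in the stated range exceeds $2\sqrt\zeta$. The upper bound is then (11) with $\delta=1$. In view of (12), it remains to prove $m_\epsilon(V)\ge cnk/(\epsilon^2\ln t)$.

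Gaussian concentration gives $\Pr(\|x_i\|>3\sqrt k)\le e^{-2k}$, and $\ln n=o(k)$. Together with (7), this shows that with high probability

$$\ell_i=x_i^\top(X^\top X)^{-1}x_i\le18/t\qquad\text{for all }i .$$

Conditionally on $\ell_i$, rotational invariance makes the off-diagonal part of row $i$ of $P$ uniform on the sphere of squared radius $\ell_i(1-\ell_i)$ in $\mathbb R^{n-1}$. Integrating the spherical tail bound and using $\sum_i\ell_i=k$ gives

$$\mathbb E\sum_{i\ne j}\Big(P_{ij}^2-\frac{4\ell_i\ln t}{n-1}\Big)_+\le\frac{4k}{t^2}.$$

By Markov's inequality, this sum is at most $kt^{-3/2}$ with high probability. On these events, every set $\mathcal S$ of $2m$ off-diagonal positions satisfies

$$\sum_{(i,j)\in\mathcal S}P_{ij}^2\le\frac{144\,m\ln t}{t(n-1)}+kt^{-3/2}.\tag{13}$$

Let $W$ be an $\epsilon$-mixing matrix with $m$ links. For large $t$ we have $W_{ii}\le\ell_i+\epsilon\le\frac34$. Since $\operatorname{tr}WP=k$, it follows that $\sum_{i\ne j}W_{ij}P_{ij}\ge k/4$. Also $\epsilon^2\ge1/t$, so (3) gives $\|W\|_F^2\le2n\epsilon^2$. By Cauchy–Schwarz and (13),

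$$\frac k{32\,t\epsilon^2}\le\frac{144\,m\ln t}{t(n-1)}+kt^{-3/2}.$$

For large $t$, the last term is at most half of the left-hand side. Hence $m\ge cnk/(\epsilon^2\ln t)$, which completes the proof. ∎
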